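\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELO}{\ensuremath{\mathcal{ELO}}}
\newcommand{\OWL}{\textup{OWL\,2\,EL}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\nsub}{\not\sqsubseteq}
\newcommand{\subq}{\sqsubseteq^?}
\newcommand{\nsubq}{\not\sqsubseteq^?}
\newcommand{\ran}{\mathsf{ran}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Tail}{\mathsf{Tail}}
\newcommand{\Conf}{\mathsf{Conf}}

\title{Unification in OWL\,2\,EL Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

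\begin{abstract}
Unification in the description logic \EL{} is NP-complete, and so is dismatching, its extension by negative constraints with one ground side. We show that neither result can be lifted to \OWL, the standardized ontology language based on \EL. Unification becomes undecidable when \EL{} is extended by a single nominal. No ontology is needed for this, and two role names and one concept constant suffice. With two nominals and one role name, unification is undecidable even if unifiers may use all class constructors of \OWL.

Once negative constraints are allowed, giving up nominals is not enough. Disunification of \EL{} terms, with one variable and one negative constraint, is undecidable w.r.t.\ nominal-free \OWL{} ontologies that consist of possibly cyclic concept inclusions, range restrictions, and non-recursive role inclusions. With unrestricted role inclusions, which go beyond \OWL, already dismatching w.r.t.\ ontologies is undecidable.
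\end{abstract}

\maketitle

\section{Introduction}

The description logic \EL{} builds concepts from conjunction, existential restriction, and the top concept. Its practical importance rests on the fact that subsumption stays polynomial when many further features are added, among them general concept inclusions, nominals, role chains, and range restrictions~\cite{BBL05,BBL08}. The resulting language has been standardized as the profile \OWL~\cite{OWL}, which is the form in which \EL{} is offered to ontology engineers.

Unification was proposed by Baader and Narendran~\cite{BN01} as a way of finding concepts that have been modeled twice. Suppose that an ontology contains the two terms
\begin{gather*}
\mathsf{Patient}\sqcap\exists\mathsf{treated\_at}.(\{\mathsf{clinic}\}\sqcap\mathsf{Teaching\_hospital}),\\
\mathsf{Patient}\sqcap\exists\mathsf{treated\_at}.(\{\mathsf{clinic}\}\sqcap\mathsf{Hospital}\sqcap\exists\mathsf{part\_of}.\mathsf{University}),
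\end{gather*}
where the \emph{nominal} $\{\mathsf{clinic}\}$ denotes one particular individual. If $\mathsf{Teaching\_hospital}$ is regarded as a variable, then replacing it by $\mathsf{Hospital}\sqcap\exists\mathsf{part\_of}.\mathsf{University}$ makes the terms equivalent. This \emph{unifier} suggests a definition that removes the redundancy.

Baader and Morawska~\cite{BM10} proved that unification in \EL{} is NP-complete. The reason is \emph{locality}: a solvable problem has a unifier that is assembled from its own subterms. The NP upper bound was later extended to cycle-restricted ontologies with role hierarchies and transitive roles~\cite{BBM12a,BBM12b}. To let users exclude meaningless unifiers, Baader, Borgwardt, and Morawska~\cite{BBM16} added negative constraints, which leads to \emph{disunification}. They showed that locality then fails, but that it can be restored for \emph{dismatching}, where every negative constraint has a ground side. Dismatching in \EL{} is thus NP-complete as well.

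These results raise the question whether the three services can be offered for the language that is actually in use. We show that none of them is decidable for \OWL. More precisely, we prove the following.
\begin{enumerate}[leftmargin=2em]
\item Unification in \ELO, the extension of \EL{} by nominals, is undecidable without an ontology. One nominal, two role names, and one concept constant suffice (Theorem~\ref{thm:one}).
\item Unification without an ontology is undecidable in every concept language between \ELO{} and the class expressions of \OWL. Here two nominals and one role name suffice, and no concept constants are needed (Theorem~\ref{thm:owl}).
\item Disunification in \EL{} is undecidable w.r.t.\ nominal-free \OWL{} ontologies, even for problems with one variable whose only negative constraint is $X\nsubq\exists s.X$. The ontologies use cyclic concept inclusions, range restrictions, and a fixed non-recursive set of role inclusions (Theorem~\ref{thm:dis}).
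\item Dismatching in \EL{} is undecidable w.r.t.\ ontologies with concept inclusions and unrestricted role inclusions, even for one fixed problem (Theorem~\ref{thm:dismatch}).
\end{enumerate}
The second result is not a consequence of the first. A richer language offers more substitutions, and the universal role of \OWL{} does in fact give unintended solutions to the problems of our first reduction.

The observation behind the first two results is that a nominal behaves like a hole in a term, which can be filled from the outside. For example,
\[
\exists r.\{a\}\sqcap\exists s.(\{a\}\sqcap D)\ \sub\ \exists r.D .
\]
This works however deeply the nominal is buried in the value of a variable. A constraint can therefore extend the paths of an unknown concept at their far end, whereas in \EL{} it can extend them only at the root. The third result uses a different mechanism. The constraint $X\nsubq\exists s.X$ demands, for every $s$-successor of $X$, a conjunct of $X$ that this successor does not satisfy. We arrange that the only such conjuncts describe next configurations of a lossy counter machine.

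Sections~\ref{sec:sub} and~\ref{sec:unif} introduce the logics and the decision problems, and make the above observation about nominals precise. Sections~\ref{sec:one}--\ref{sec:dismatch} contain the four reductions. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} lists the cases that our results do not cover.

\section{Subsumption in \EL{} and its extensions}\label{sec:sub}

Concept terms are built from disjoint sets of \emph{concept names}, \emph{role names}, and \emph{individual names}. An \emph{interpretation} $\I$ has a non-empty domain $\Delta^\I$ and interprets these names by subsets of $\Delta^\I$, binary relations on $\Delta^\I$, and elements of $\Delta^\I$, respectively. Table~\ref{tab} shows the constructors.

\begin{table}[ht]
\centering
\caption{Concept constructors}\label{tab}
\begin{tabular}{lll}
\toprule
Name & Syntax & Semantics\\
\midrule
top & $\top$ & $\Delta^\I$\\
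conjunction & $C\sqcap D$ & $C^\I\cap D^\I$\\
existential restriction & $\exists r.C$ & $\{x\mid (x,y)\in r^\I\text{ for some }y\in C^\I\}$\\
\midrule
nominal & $\{a\}$ & $\{a^\I\}$\\
\midrule
universal role & $\exists\mathsf{u}.C$ & $\Delta^\I$ if $C^\I\neq\emptyset$, and $\emptyset$ otherwise\\
bottom & $\bot$ & $\emptyset$\\
self restriction & $\exists r.\mathsf{Self}$ & $\{x\mid(x,x)\in r^\I\}$\\
\bottomrule
\end{tabular}
\end{table}

The terms of \EL{} use the first three constructors, and those of \ELO{} the first four. The \emph{class expressions of \OWL} use all of them. They may also contain existential restrictions on the empty role, which are equivalent to $\bot$, and existential restrictions on data properties. All we need to know about the latter is that they are empty in an interpretation in which all data properties are empty.

For a word $w=r_1\cdots r_n$ of role names, $\exists w.C$ abbreviates $\exists r_1.\cdots\exists r_n.C$, and $\exists\varepsilon.C$ is $C$. The empty conjunction is $\top$. An \EL{} term is a conjunction of concept names and existential restrictions, which are called its \emph{top-level atoms}.

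An \emph{ontology} $\Ont$ is a finite set of \emph{concept inclusions} $C\sub D$, \emph{role inclusions} $r_1\circ\dots\circ r_n\sub s$, and \emph{range restrictions} $\ran(r)\sub C$. A \emph{model} of $\Ont$ satisfies, respectively, $C^\I\subseteq D^\I$, $r_1^\I\circ\dots\circ r_n^\I\subseteq s^\I$, and $r^\I\subseteq\Delta^\I\times C^\I$. We write $C\sub_\Ont D$ if $C^\I\subseteq D^\I$ holds in all models of $\Ont$, and drop the index if $\Ont$ is empty. \OWL{} imposes two conditions on such ontologies~\cite{OWL}. The role inclusions must be regular, which non-recursive ones always are. Moreover, a range restriction imposed on the right-hand side of a role chain must also be imposed on the last role of the chain.

Without an ontology, subsumption can be described by homomorphisms, as for conjunctive queries~\cite{CM77} and for \EL~\cite{BKM99}. Let $C$ use only the first five constructors of Table~\ref{tab}. Its \emph{syntax tree} has a root and one further node for each existential restriction. Nodes are labeled by concept names and nominals, and edges by roles. The \emph{canonical interpretation} $\I_C$ is obtained from this tree by deleting the $\mathsf u$-edges, adding a new element for every individual name $a$, and identifying this element with all nodes labeled by $\{a\}$. We denote the resulting element by $a$ and call it \emph{named}. Homomorphisms are required to preserve concept names, roles, and individual names.

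\begin{lem}\label{lem:hom}
For such terms $C,D$, we have $C\sub D$ iff there is a homomorphism from $\I_D$ to $\I_C$ that maps the root to the root.
\end{lem}
\begin{proof}
By induction on $D$, we have $e\in D^\I$ iff the syntax tree of $D$ can be mapped into $\I$, with the root going to $e$, so that all labels and all edges other than $\mathsf u$-edges are respected. Such mappings correspond to the homomorphisms $\I_D\to\I$ that send the root to $e$. In particular, the root of $\I_C$ satisfies $C$, which yields ``only if''. Composition of homomorphisms yields ``if''.
\end{proof}

\section{Unification and disunification}\label{sec:unif}

The concept names are divided into \emph{variables} and \emph{constants}, and a term without variables is \emph{ground}. Ontologies are always ground. We use the terminology of~\cite{BBM16}, where the following problems are called basic.

\begin{defi}
Let $\mathcal L$ be a concept language. A \emph{disunification problem} in $\mathcal L$ is a finite set $\Gamma$ of \emph{subsumptions} $C\subq D$ and \emph{dissubsumptions} $C\nsubq D$ between $\mathcal L$-terms. It is a \emph{dismatching problem} if every dissubsumption has a ground side, and a \emph{unification problem} if there are no dissubsumptions. A \emph{solution} of $\Gamma$ w.r.t.\ $\Ont$ is a substitution $\sigma$ of ground $\mathcal L$-terms for the variables such that $\sigma(C)\sub_\Ont\sigma(D)$ holds for every subsumption in $\Gamma$ and fails for every dissubsumption in $\Gamma$.
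\end{defi}

If no ontology is mentioned, it is empty. Subsumptions can be written as equations, since $C\sub D$ holds iff $C\sqcap D$ is equivalent to $C$. In~\cite{BBM16}, solutions must stay within a given finite signature. Our results hold with and without this requirement: the solutions that we construct use only symbols of the input, while the soundness proofs apply to arbitrary solutions.

\subsection{Path languages}

For a term $C$ as in Lemma~\ref{lem:hom} and an individual name $a$, let
\[
L_a(C):=\{w\mid C\sub\exists w.\{a\}\}.
\]
By Lemma~\ref{lem:hom}, this is the set of labels of the paths from the root to $a$ in $\I_C$. By transitivity of subsumption,
\begin{equation}\label{eq:mono}
C\sub D\quad\text{implies}\quad L_a(D)\subseteq L_a(C).
\end{equation}

Since nominals connect distant parts of a term, $L_a$ is in general not compositional. It is compositional on terms in which $a$ serves only as an end marker.

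\begin{defi}
The term $C$ is \emph{$a$-clean} if the following holds in $\I_C$:
\begin{itemize}[leftmargin=2em]
\item $a$ is not the root and has no outgoing edges;
\item for every individual name $b\neq a$, the element $b$ is not the root, has no other name, and has no incoming or outgoing edges.
\end{itemize}
\end{defi}

For example, $\top$ is $a$-clean and has the empty path language. If $w\ne\varepsilon$ and $B$ is a concept name, then $\exists w.\{a\}$ and $\exists w.(\{a\}\sqcap B)$ are $a$-clean and have the path language $\{w\}$.

\begin{lem}\label{lem:comp}
Let $C$ be $a$-clean, $r$ a role name, and $v$ a non-empty word of role names.
\begin{enumerate}[leftmargin=2em]
\item If $D$ is $a$-clean, then so are $C\sqcap D$ and $\exists r.C$, and we have $L_a(C\sqcap D)=L_a(C)\cup L_a(D)$ and $L_a(\exists r.C)=r\cdot L_a(C)$.
\item If $D$ is $a$-clean, then $L_a\bigl(C\sqcap\exists v.(\{a\}\sqcap D)\bigr)=(L_a(C)\cup\{v\})\cdot L_a(D)^*$.
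\item If $D$ is $b$-clean and $b\neq a$, then $L_b\bigl(C\sqcap\exists v.(\{a\}\sqcap D)\bigr)=(L_a(C)\cup\{v\})\cdot L_b(D)$.
\end{enumerate}
\end{lem}
\begin{proof}
The root of a clean term is not named, and hence has no incoming edges.

For (1), $\I_{C\sqcap D}$ is obtained by gluing $\I_C$ and $\I_D$ together at their roots and at equally named elements. No named element has an outgoing edge, so a path from the root stays within one of the two parts. The interpretation $\I_{\exists r.C}$ is obtained from $\I_C$ by adding a new root with an $r$-edge to the old one.

In (2) and (3), the canonical interpretation consists of $\I_C$, a new path with label $v$ from the root to $a$, and $\I_D$, where equally named elements are identified and the root of $\I_D$ is identified with $a$. Up to its first visit to $a$, a path from the root runs in $\I_C$ or along the new path. This initial segment meets no other named element, and its label belongs to $L_a(C)\cup\{v\}$. The only edges that leave $a$ are those that leave the root of $\I_D$. In (2), the segments between consecutive visits to $a$ are therefore exactly the paths from the root to $a$ in $\I_D$. In (3), the path cannot return to $a$, because in $\I_D$ neither $a$ nor the root has an incoming edge. Its remainder is thus a path from the root to $b$ in $\I_D$. Conversely, any such segments can be concatenated.
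\end{proof}

\section{Unification with a single nominal}\label{sec:one}

We start from a linear grammar $G$ with terminals $\Theta=\{c_1,\dots,c_m\}$ and two distinguished nonterminals $S_1,S_2$. Its rules have the forms $P\to c$, $P\to cQ$, and $P\to Qc$, where $c\in\Theta$. We write $L(P)$ for the language generated by the nonterminal $P$. It is undecidable whether $L(S_1)\cap L(S_2)\neq\emptyset$. Indeed, given pairs $(x_i,y_i)$ forming an instance of Post's correspondence problem~\cite{Post46}, let $S_1$ generate the words $i_k\cdots i_1x_{i_1}\cdots x_{i_k}$ with $k\ge1$, and let $S_2$ generate the corresponding words for the $y_i$.

Lemma~\ref{lem:comp}(1) takes care of the first two kinds of rules. Three difficulties remain. We have to force the values of the variables to be clean. We have to append exactly one letter, although Lemma~\ref{lem:comp}(2) provides only an iteration. Finally, we have to express that a language is non-empty without using a dissubsumption.

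The reduction uses the individual name $a$, the concept constant $B$, and the role names $r,s$. Let $\ell:=m+3$. The \emph{blocks} are the words $r^js^{\ell-j}$ with $1\le j<\ell$. We identify the terminals with $m$ of the blocks, and call the other two $\#$ and $v$. All blocks have the same length, so a product of blocks determines its factors. For $w\in\Theta^+$, let $\widehat w\in(\Theta\#)^+$ be obtained by inserting $\#$ after every terminal. We use the ground terms $E:=\{a\}\sqcap B$ and
\[
F_1:=E\sqcap\bigsqcap_{0\le i<\ell}\exists rs^i.\{a\},\qquad
F_2:=\bigsqcap_{1\le j<\ell}\exists r^j.\Bigl(E\sqcap\bigsqcap_{0\le i<\ell}\exists sr^i.\{a\}\Bigr).
\]

\begin{defi}\label{def:one}
The unification problem $\Gamma_G$ has the variables $W_0$, $W_1$, and $Z$, a variable $X_P$ for each nonterminal $P$, and variables $X_\rho,Y_\rho$ for each rule $\rho$ of the form $P\to Qc$. It consists of the following subsumptions.
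\begin{enumerate}[label=(\Roman*),leftmargin=3em]
\item \emph{Clean values.} For every variable $X$: \ $F_1\subq X$ and $F_2\subq X$.
\item \emph{Shapes of words.}
\[
\bigsqcap_{c\in\Theta}(\exists c\#.E\sqcap\exists c\#.W_0)\subq W_0,\qquad
\bigsqcap_{c\in\Theta}(\exists c.E\sqcap\exists c\#.W_1)\subq W_1 .
\]
\item \emph{Choice of a rule.} For every nonterminal $P$: \ $\bigsqcap_\rho T_\rho\subq X_P$. Here $\rho$ ranges over the rules for $P$, and $T_\rho$ is $\exists c\#.E$ for $P\to c$, $\exists c\#.X_Q$ for $P\to cQ$, and $X_\rho$ for $P\to Qc$.
\item \emph{Appending a letter.} For every rule $\rho$ of the form $P\to Qc$:
\begin{align*}
X_Q\sqcap\exists v.(\{a\}\sqcap\exists c.E)&\subq Y_\rho, & W_1&\subq Y_\rho,\\
Y_\rho\sqcap\exists v.(\{a\}\sqcap\exists\#.E)&\subq X_\rho, & W_0&\subq X_\rho.
\end{align*}
\item \emph{A common word.} \ $X_{S_1}\subq Z$, \ $X_{S_2}\subq Z$, \ and \ $\{a\}\sqcap Z\subq B$.
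\end{enumerate}
\end{defi}

\subsection{Soundness}

Let $\sigma$ be a solution of $\Gamma_G$ in \ELO. For a variable $X$, we abbreviate $L_a(\sigma(X))$ by $\|X\|$.

\begin{lem}\label{lem:clean}
For every variable $X$, the term $\sigma(X)$ is $a$-clean. Moreover, $\|Z\|\neq\emptyset$.
\end{lem}
\begin{proof}
By (I) and Lemma~\ref{lem:hom}, there are root-preserving homomorphisms from $\I_{\sigma(X)}$ to $\I_{F_1}$ and to $\I_{F_2}$. All edges that leave $a$ are $r$-edges in $\I_{F_1}$ and $s$-edges in $\I_{F_2}$. Hence $a$ has no outgoing edge in $\I_{\sigma(X)}$. The other requirements for being $a$-clean hold in $\I_{F_2}$, and a violation of any of them would be preserved by the homomorphism.

For the same reason, the root of $\I_{\sigma(Z)}$ does not belong to $B$. By the last subsumption of (V), it does belong to $B$ after it has been identified with $a$. Thus $a$ belongs to $B$ in $\I_{\sigma(Z)}$, which is possible only if $\{a\}$ occurs in $\sigma(Z)$. The path to such an occurrence in the syntax tree is labeled by a word of $\|Z\|$.
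\end{proof}

\begin{lem}\label{lem:words}
For every nonterminal $P$, we have $\|X_P\|\subseteq\{\widehat w\mid w\in L(P)\}$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:clean}, we can apply \eqref{eq:mono} and Lemma~\ref{lem:comp} to the subsumptions (II)--(IV). From (II) we get $\|W_0\|\subseteq\Theta\#\cup\Theta\#\,\|W_0\|$ and $\|W_1\|\subseteq\Theta\cup\Theta\#\,\|W_1\|$. Induction on the length of words gives
\[
\|W_0\|\subseteq(\Theta\#)^+\qquad\text{and}\qquad\|W_1\|\subseteq(\Theta\#)^*\Theta .
\]

We prove the claim for all $P$ simultaneously, by induction on the length of $z\in\|X_P\|$. By (III), there is a rule $\rho$ for $P$ with $z\in L_a(\sigma(T_\rho))$. If $\rho$ is $P\to c$, then $z=\widehat c$. If $\rho$ is $P\to cQ$, then $z=c\#x$ with $x\in\|X_Q\|$, and the induction hypothesis applies to $x$.

Now let $\rho$ be $P\to Qc$. Then $z\in\|X_\rho\|\subseteq\|W_0\|$, so $z$ does not begin with the block $v$. By (IV) and Lemma~\ref{lem:comp}(2), we have $z=y\#^j$ for some $y\in\|Y_\rho\|\subseteq\|W_1\|$. Since $y\in(\Theta\#)^*\Theta$ and $z\in(\Theta\#)^+$, it follows that $j=1$. In the same way, $y$ does not begin with $v$, and hence $y=xc^i$ for some $x\in\|X_Q\|$. As $x$ is shorter than $z$, we have $x=\widehat w$ for some $w\in L(Q)$. Now $y\in(\Theta\#)^*\Theta$ forces $i=1$. Therefore $z=\widehat{wc}$, and $wc\in L(P)$.
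\end{proof}

By (V), the non-empty set $\|Z\|$ is contained in $\|X_{S_1}\|\cap\|X_{S_2}\|$. Since $w\mapsto\widehat w$ is injective, Lemma~\ref{lem:words} yields $L(S_1)\cap L(S_2)\neq\emptyset$.

\subsection{Completeness}

\begin{lem}
If $L(S_1)\cap L(S_2)\neq\emptyset$, then $\Gamma_G$ has a solution in \ELO.
\end{lem}
\begin{proof}
Let $w_0$ be a common word and $n$ its length. For a finite set $K$ of non-empty products of blocks, let $[K]:=\bigsqcap_{x\in K}\exists x.E$. Let $K_P:=\{\widehat w\mid w\in L(P),\ |w|\le n\}$, and define
\[
\sigma(X_P):=[K_P],\quad \sigma(Y_\rho):=[K_Q\,c],\quad \sigma(X_\rho):=[K_Q\,c\#],\quad \sigma(Z):=[\{\widehat{w_0}\}],
\]
where $\rho$ is the rule $P\to Qc$. Let $\sigma(W_0):=[M_0]$ and $\sigma(W_1):=[M_1]$, where $M_0$ and $M_1$ consist of the words with at most $2n+2$ blocks in $(\Theta\#)^+$ and in $(\Theta\#)^*\Theta$, respectively.

The last subsumption of (V) holds because $\sigma(Z)$ can be non-empty only if $a$ belongs to $B$. In every other subsumption the right-hand side becomes a term $[K]$, so it suffices to show that the left-hand side is subsumed by $\exists x.E$ for each $x\in K$.

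For (I), note that $x$ begins with $r$ and that no role name occurs $\ell$ times in a row in $x$. Thus $x$ is a product of words $rs^i$ with $i<\ell$. It is also a word $r^j$ with $1\le j<\ell$, followed by a product of words $sr^i$ with $i<\ell$. This gives $F_1\sub\exists x.E$ and $F_2\sub\exists x.E$. For (II), observe that removing the first two blocks from a longer word of $M_i$ gives a word of $M_i$. For (III), let $x=\widehat w$, and use the conjunct $T_\rho$ of the first rule in a derivation of $w$ from $P$. For (IV), we have $K_Q\,c\subseteq M_1$ and $K_Q\,c\#\subseteq M_0$, and
\[
\exists x.E\sqcap\exists v.(\{a\}\sqcap\exists y.E)\sub\exists xy.E
\]
holds for all words $x,y$. Finally, the first two subsumptions of (V) hold since $\widehat{w_0}\in K_{S_1}\cap K_{S_2}$.
\end{proof}

As $\Gamma_G$ can be computed from $G$, we obtain our first result.

\begin{thm}\label{thm:one}
Unification in \ELO{} without an ontology is undecidable, even for problems that contain only one individual name, two role names, and one concept constant.\qed
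\end{thm}

Subsumption in \ELO{} is decidable, so any given substitution can be tested. Consequently, no algorithm can compute from a unification problem a finite set of substitutions that contains a solution whenever there is one. This rules out every effective generalization of locality.

\section{Unification in the full concept language of \OWL}\label{sec:owl}

In the presence of the universal role, Lemma~\ref{lem:clean} fails: the term $\exists\mathsf u.E$ puts $a$ into $B$ without containing a path to $a$. We therefore need another test for non-emptiness, and we use the constraint $Z\subq\exists rr.Z$. It asks for arbitrarily long paths, which a finite term without self restrictions can provide only by running into a nominal. The path obtained in this way carries no information except its length. For this reason, we now reduce from a problem about languages over a one-letter alphabet.

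A \emph{conjunctive grammar}~\cite{Okh01} over the alphabet $\{c\}$ in \emph{binary normal form} has a start symbol $S$ and rules of the forms
\[
P\to c\qquad\text{and}\qquad P\to Q_1R_1\,\&\,\cdots\,\&\,Q_mR_m\quad(m\ge1),
\]
where $P,Q_i,R_i$ are nonterminals. Its languages consist of non-empty words and are defined by induction on the length of words. The language $L(P)$ is the union of the languages $L(\rho)$ of the rules $\rho$ for $P$. Here $L(\rho)=\{c\}$ for a rule of the first form, and $L(\rho)=\bigcap_iL(Q_i)L(R_i)$ for a rule of the second form.

\begin{fact}[Je\.z and Okhotin~\cite{JO10}]\label{fact:jo}
It is undecidable whether $L(S)=\emptyset$ holds for a given conjunctive grammar over $\{c\}$ in binary normal form.\qed
\end{fact}

The result of~\cite{JO10} concerns arbitrary conjunctive grammars over $\{c\}$. The above formulation follows because membership of the empty word is decidable, and the remaining words are generated by a computable grammar in binary normal form~\cite{Okh01}.

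Let $G$ be such a grammar. We use one role name $r$ and two individual names $a,b$. For $o\in\{a,b\}$, let $\bar o$ be the other name. The word $c^n$ is represented by a path of length $2n$ that ends in a nominal. Auxiliary paths will have odd length. Let
\[
F_o:=\{o\}\sqcap\exists rr.\{o\},\qquad F'_o:=\{\bar o\}\sqcap\exists r.\{\bar o\}\sqcap\exists r.\{o\}.
\]

\begin{defi}
The unification problem $\Gamma'_G$ has the variable $Z$ and, for $o\in\{a,b\}$, variables $X_{P,o}$ and $X_{\rho,o}$ for all nonterminals $P$ and rules $\rho$. It consists of the following subsumptions, where $o$ ranges over $\{a,b\}$.
\begin{enumerate}[label=(\Roman*),leftmargin=3em]
\item \emph{Clean values.} For every variable $X$ with second index $o$: \ $F_o\subq X$ and $F'_o\subq X$.
\item \emph{Choice of a rule.} For every nonterminal $P$: \ $\bigsqcap_\rho X_{\rho,o}\subq X_{P,o}$, where $\rho$ ranges over the rules for $P$.
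\item \emph{Rules.} If $\rho$ is $P\to c$: \ $\exists rr.\{o\}\subq X_{\rho,o}$. Otherwise, for every conjunct $QR$ of $\rho$:
\[
X_{Q,\bar o}\sqcap\exists r.(\{\bar o\}\sqcap X_{R,o})\subq X_{\rho,o}.
\]
\item \emph{Non-emptiness.} \ $F_a\subq Z$, \ $Z\subq\exists rr.Z$, \ and \ $X_{S,a}\sqcap\exists r.F_a\subq Z$.
\end{enumerate}
\end{defi}

\subsection{Soundness}

\begin{lem}
If $\Gamma'_G$ has a solution by \OWL{} class expressions, then $L(S)\neq\emptyset$.
\end{lem}
\begin{proof}
Let $\sigma$ be such a solution. The value of every variable subsumes some $F_o$, and is thus satisfied by the root of $\I_{F_o}$, where we take all data properties to be empty. If a class expression is non-empty in an interpretation, then so are all its subexpressions. Since no element of $\I_{F_o}$ is its own successor, the values of $\sigma$ contain neither self restrictions nor $\bot$, the empty role, or data restrictions. Hence Lemma~\ref{lem:hom} applies to them.

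Let $X$ be a variable with second index $o$, and write $\|X\|$ for $L_o(\sigma(X))$. The homomorphism into $\I_{F'_o}$ shows that, in $\I_{\sigma(X)}$, the element $o$ is not the root and has no outgoing edges. The homomorphism into $\I_{F_o}$ yields the requirements on all other individual names. Thus $\sigma(X)$ is $o$-clean. Since $L_o(F_o)=(rr)^*$, we also have $\|X\|\subseteq(rr)^+$.

We show by induction on $n$ that $r^{2n}\in\|X_{P,o}\|$ implies $c^n\in L(P)$. By (II), we have $r^{2n}\in\|X_{\rho,o}\|$ for a rule $\rho$ for $P$. If $\rho$ is $P\to c$, then $n=1$ by (III). Otherwise, consider any conjunct $QR$ of $\rho$. By (III) and Lemma~\ref{lem:comp}(3), we have $r^{2n}=xy$ with $x\in\|X_{Q,\bar o}\|\cup\{r\}$ and $y\in\|X_{R,o}\|$. As $y$ has even length, $x\neq r$. Hence $x=r^{2i}$ and $y=r^{2j}$ with $i,j\ge1$ and $i+j=n$, and the induction hypothesis yields $c^n\in L(Q)L(R)$. Since this holds for every conjunct, $c^n\in L(\rho)\subseteq L(P)$.

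It remains to show that $\|X_{S,a}\|\neq\emptyset$. By the second subsumption of (IV), there are arbitrarily long paths from the root of $\I_{\sigma(Z)}$. A path that avoids all named elements is a path in the syntax tree, and so has bounded length. Thus some path leads from the root to a named element. By $F_a\sub\sigma(Z)$, this element is $a$, and the path has even length. By the last subsumption of (IV) and Lemma~\ref{lem:comp}(2), its label belongs to $(\|X_{S,a}\|\cup\{r\})(rr)^*$. It does not belong to $r(rr)^*$, so $\|X_{S,a}\|$ is non-empty.
\end{proof}

\subsection{Completeness}

\begin{lem}
If $L(S)\neq\emptyset$, then $\Gamma'_G$ has a solution in \ELO.
\end{lem}
\begin{proof}
Let $c^n\in L(S)$. For a nonterminal or rule $\alpha$, define
\[
\sigma(X_{\alpha,o}):=\bigsqcap\{\exists r^{2k}.\{o\}\mid 1\le k\le n,\ c^k\in L(\alpha)\},
\]
and let $\sigma(Z):=\exists r^{2n}.F_a$. Both $F_o$ and $F'_o$ are subsumed by $\exists r^{2k}.\{o\}$ for all $k\ge1$, which gives (I). The subsumptions (II) and (III) follow from the definition of the languages $L(\alpha)$ together with
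\[
\exists r^{2i}.\{\bar o\}\sqcap\exists r.(\{\bar o\}\sqcap\exists r^{2j}.\{o\})\sub\exists r^{2(i+j)}.\{o\}.
\]
The first two subsumptions of (IV) follow from $F_a\sub\exists rr.F_a$. The third holds because $\sigma(X_{S,a})\sub\exists r^{2n}.\{a\}$, and because $a$ satisfies $F_a$ whenever $F_a$ is non-empty.
\end{proof}

Together with Fact~\ref{fact:jo}, the two lemmata yield the following.

\begin{thm}\label{thm:owl}
Let $\mathcal L$ be a concept language that contains \ELO{} and is contained in the class expressions of \OWL. Then unification in $\mathcal L$ without an ontology is undecidable, even for problems built from \ELO{} terms with two individual names, one role name, and no concept constants.\qed
\end{thm}

\section{Disunification without nominals}\label{sec:dis}

From now on, all concept terms are \EL{} terms, including those in ontologies and solutions. We show that a single dissubsumption causes undecidability in the presence of range restrictions and non-recursive role chains.

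\subsection{Lossy counter systems}

A \emph{counter system} consists of a finite directed graph $(Q,\to)$ and, for every $q\in Q$, an \emph{effect} $\delta(q)\in\{-1,0,1\}^4$ and a set $\zeta(q)\subseteq\{1,2,3,4\}$ of counters that are tested for zero. A \emph{run} is an infinite sequence of pairs $(q_i,x^i)\in Q\times\mathbb N^4$ such that, for all $i$,
\[
q_i\to q_{i+1},\qquad x^{i+1}\le x^i+\delta(q_{i+1})\ \text{ componentwise},\qquad x^i_k=0\ \text{ for }k\in\zeta(q_i).
\]
The run is \emph{exact} if all these inequalities are equalities. The next lemma is a variant of Mayr's undecidability result for structural termination of lossy counter machines~\cite{May03}. We include the argument because we need this particular form.

\begin{lem}\label{lem:mayr}
From a two-counter machine $M$ one can compute a counter system with a distinguished vertex $q_0$ such that the following holds. If $M$ halts when started with both counters zero, then the system has a periodic exact run that starts in $q_0$. Otherwise, the system has no run.
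\end{lem}
\begin{proof}
We may assume that the start label and the halting label of $M$ are different. Each vertex has a source and a target, which are labels of $M$, and $q\to q'$ holds iff the target of $q$ is the source of $q'$. Let $e_1,\dots,e_4$ be the unit vectors. The vertices are as follows, with $\zeta=\emptyset$ unless stated otherwise.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For an instruction ``$\lambda$: increment counter $k$ and go to $\lambda'$'', there is a vertex from $\lambda$ to $\lambda'$ with effect $e_k-e_3$.
\item For an instruction ``$\lambda$: if counter $k$ is zero, go to $\lambda'$; otherwise decrement it and go to $\lambda''$'', there is a vertex from $\lambda$ to $\lambda'$ with effect $e_4-e_3$ and $\zeta=\{k\}$, and a vertex from $\lambda$ to $\lambda''$ with effect $e_4-e_k$.
\item For $k\in\{1,2,4\}$, there is a vertex from the halting label to itself with effect $e_3-e_k$.
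\item The vertex $q_0$ leads from the halting label to the start label. It has effect $0$ and $\zeta=\{1,2\}$.
\end{enumerate}
If $M$ halts after $n$ steps, we start in $(q_0,(0,0,n,0))$, simulate $M$, move the contents of all counters back to counter~3 by (c), and repeat.

Conversely, consider a run. The components of every effect sum to zero. Thus the sum of the counters never increases, and once it has become constant, the run is exact. The vertices in (a) and (b) decrease $x_1+x_2+2x_3$, and those in (c) decrease $x_1+x_2+x_4$. The halting label can be left only through $q_0$, so $q_0$ occurs infinitely often. Between two consecutive occurrences in the exact part, the run faithfully simulates $M$ from zero counters to the halting label.
\end{proof}

\subsection{The ontology}

Fix such a counter system. In what follows, $k,l$ range over $\{1,2,3,4\}$ and $d$ over $\{-1,0,1\}$. The signature $\Sigma$ consists of the role names $s,r_k,h_{k,d}$ and the concept constants $U,A,H_k,N_k$ and $q\in Q$.

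The constant $U$ will be subsumed by all terms over $\Sigma$, and the value of counter $k$ is stored as the length of an $r_k$-path to $U$. For $n\in\mathbb N$, let
\begin{align*}
\Val_k(n)&:=H_k\sqcap\exists r_k^{n+3}.U, & \Val_k(\omega)&:=H_k,\\
\Tail_k(n)&:=N_k\sqcap\exists r_k^{n}.U, & \Tail_k(\omega)&:=N_k.
\end{align*}
The value $\omega$ is larger than all natural numbers and is not changed by adding an integer. For $q\in Q$ and $x\in(\mathbb N\cup\{\omega\})^4$, let
\[
\Conf(q,x):=q\sqcap\bigsqcap_k\exists s.\Val_k(x_k),\qquad
K_q:=\bigsqcap_{q':\,q\not\to q'}q'\ \sqcap\ \bigsqcap_{k,d}\exists h_{k,d}.U .
\]
The purpose of $K_q$ is to check that the next vertex is a successor of $q$.

\begin{defi}\label{def:ont}
The ontology $\Ont$ consists of the following axioms, where $B$ ranges over the constants and $p$ over the role names of $\Sigma$.
\begin{enumerate}[label=(O\arabic*),leftmargin=3.5em,itemsep=.4ex]
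\item $U\sub B$ \ and \ $U\sub\exists p.U$.
\item $A\sub\exists r_k^3.U$.
\item $H_k\sub\bigsqcap_{q\in Q}q\sqcap\exists r_k.\top\sqcap\bigsqcap_{l\neq k}\bigsqcap_d\exists h_{l,d}.U$.
\item $N_k\sub\bigsqcap_lH_l\sqcap\bigsqcap_{p\neq r_k}\exists p.U$.
\item $q\sub\exists s.K_q\sqcap\bigsqcap_{k\in\zeta(q)}\exists s.\Val_k(0)$.
\item $\ran(r_k)\sub N_k$ \ and \ $\ran(h_{k,d})\sub H_k$.
\item $r_k\sub h_{k,1}$, \ $r_k\circ r_k\sub h_{k,0}$, \ $r_k\circ r_k\circ r_k\sub h_{k,-1}$, \ and \ $h_{k,d}\sub s$.
\end{enumerate}
With $F:=\bigsqcap_{q\in Q}\exists s.\bigl(q\sqcap\bigsqcap_k\exists h_{k,\delta_k(q)}.U\bigr)$, the disunification problem is
\[
\Gamma:=\{\,F\subq X,\quad X\subq\exists s.\Conf(q_0,(\omega,\omega,\omega,\omega)),\quad X\nsubq\exists s.X\,\}.
\]
\end{defi}

The role inclusions are non-recursive, and the range $H_k$ is imposed on $r_k$ through $r_k\sub h_{k,1}$. Hence $\Ont$ is an \OWL{} ontology. By (O1), we have $U\sub_\Ont D$ for every term $D$ over $\Sigma$.

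Both directions of the proof use the following interpretation $\J$, in which all concept and role names outside of $\Sigma$ are empty. It has five kinds of elements.
\begin{itemize}[leftmargin=2em]
\item An element $\ast$, which belongs to all constants of $\Sigma$ and has a loop for every role of $\Sigma$.
\item For $q\in Q$, an element $\kappa_q$. It belongs to the $q'$ with $q\not\to q'$, and has an $h_{k,d}$-edge to $\ast$ for all $k,d$.
\item Elements $t_{k,n,i}$ for $n\in\mathbb N$ and $0\le i\le n+2$; we put $t_{k,n,n+3}:=\ast$. The element $t_{k,n,i}$ belongs to all $q\in Q$ and to $H_k$. It also belongs to $N_k$ and to all $H_l$ if $i>0$, and to $A$ if $i=n$. It has an $r_k$-edge to $t_{k,n,i+1}$. For every other role of $\Sigma$ it has an edge to $\ast$, except that the roles $h_{k,d}$ are omitted if $i=0$.
\item Elements $g_{q,z}$ for $q\in Q$ and $z=(z_1,\dots,z_4)$, where each $z_k$ is $\ast$ or of the form $t_{k,n,0}$. The element $g_{q,z}$ belongs only to $q$. It has an $h_{k,\delta_k(q)}$-edge to $z_k$ for each $k$, an $s$-edge to $\kappa_q$, and an $s$-edge to $t_{k,0,0}$ for each $k\in\zeta(q)$.
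\item For every finite set $T$ of elements $g_{q,z}$, an element $f_T$. It belongs to no concept name, and has $s$-edges to the members of $T$.
\end{itemize}
Finally, we add the edges required by (O7). This creates no $r_k$-edges, and it creates $h_{k,d}$-edges only at elements that have an outgoing $r_k$-edge.

\begin{lem}
$\J$ is a model of $\Ont$.
\end{lem}
\begin{proof}
The element $\ast$ satisfies all terms over $\Sigma$ and is the only member of $U$, which gives (O1). Every other member of $A$ is some $t_{k,n,n}$. It reaches $\ast$ by three $r_k$-edges, and by one $r_l$-edge for $l\neq k$, which gives (O2). Axioms (O3) and (O4) are immediate from the labels and edges of the $t_{k,n,i}$. Axiom (O5) holds at $g_{q,z}$ since $\kappa_q$ satisfies $K_q$ and $t_{k,0,0}$ satisfies $\Val_k(0)$. All other members of $q$ have an $s$-edge to $\ast$. An $r_k$-edge ends in $\ast$ or in some $t_{k,n,i}$ with $i>0$, and an $h_{k,d}$-edge ends in $\ast$ or in some $t_{k,n,i}$, which gives (O6). The axioms (O7) hold by construction.
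\end{proof}

\subsection{Soundness}

The range restrictions, together with (O3) and (O4) in the case $n=\omega$, yield
\begin{equation}\label{eq:tail}
\Val_k(n)\sub_\Ont\exists r_k.\Tail_k(n+2)\qquad\text{and}\qquad\Tail_k(n+1)\sub_\Ont\exists r_k.\Tail_k(n)
\end{equation}
for all $n\in\mathbb N\cup\{\omega\}$. By (O7), an $r_k$-path of length $2-d$ gives rise to an $h_{k,d}$-edge. Therefore
\begin{equation}\label{eq:jump}
\Val_k(n)\sub_\Ont\exists h_{k,d}.\Tail_k(n+d+1).
\end{equation}
The next lemma turns a dissubsumption into an upper bound on a counter value.

\begin{lem}\label{lem:tail}
Let $D$ be a term over $\Sigma$ and $n\in\mathbb N\cup\{\omega\}$. If $\Tail_k(n)\nsub_\Ont D$, then $D\sub_\Ont\exists r_k^{j+3}.U$ for some natural number $j<n$.
\end{lem}
\begin{proof}
We use induction on the nesting depth of existential restrictions in $D$. We have $n>0$ since $\Tail_k(0)\sub U\sub_\Ont D$. Choose a top-level atom $D'$ of $D$ with $\Tail_k(n)\nsub_\Ont D'$.

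If $D'$ is a constant, then by (O3) and (O4) it is $U$, $A$, or some $N_l$ with $l\neq k$. Each of these is subsumed by $\exists r_k^3.U$ w.r.t.\ $\Ont$, so we can take $j=0$.

If $D'=\exists p.D''$, then $p=r_k$ by (O4). By \eqref{eq:tail}, we have $\Tail_k(n-1)\nsub_\Ont D''$. The induction hypothesis gives $D''\sub_\Ont\exists r_k^{j'+3}.U$ for some $j'<n-1$, and we take $j=j'+1$.
\end{proof}

\begin{lem}\label{lem:dissound}
If $\Gamma$ has a solution w.r.t.\ $\Ont$, then the counter system has a run.
\end{lem}
\begin{proof}
Let $C$ be the value of $X$ in a solution. Let $T$ consist of the elements $g_{q,(\ast,\ast,\ast,\ast)}$ for $q\in Q$. Then $f_T$ satisfies $F$ in $\J$, and hence it satisfies $C$. It follows that $C$ is a term over $\Sigma$, and that each of its top-level atoms has the form $\exists s.C'$, where $C'$ is satisfied by some $g_{q',(\ast,\ast,\ast,\ast)}$. For this $q'$, every top-level atom of $C'$ has one of the forms
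\begin{equation}\label{eq:format}
q',\qquad\exists s.D,\qquad\exists h_{k,\delta_k(q')}.D .
\end{equation}

Call a pair $(q,x)\in Q\times(\mathbb N\cup\{\omega\})^4$ \emph{present} if $C\sub_\Ont\exists s.\Conf(q,x)$. The pair $(q_0,(\omega,\omega,\omega,\omega))$ is present. We show that for every present pair $(q,x)$ there is a present pair $(q',x')\in Q\times\mathbb N^4$ with $q\to q'$, $x'\le x+\delta(q')$, and $x'_k=0$ for $k\in\zeta(q')$. Iterating this step and dropping the first pair yields a run.

Let $(q,x)$ be present. Since $C\nsub_\Ont\exists s.C$, we have $\Conf(q,x)\nsub_\Ont C$. Thus $C$ has a top-level atom $\exists s.C'$ with $\Conf(q,x)\nsub_\Ont\exists s.C'$. By (O5) and the definition of $\Conf$, this single term $C'$ satisfies
\[
K_q\nsub_\Ont C'\qquad\text{and}\qquad\Val_k(x_k)\nsub_\Ont C'\quad\text{for all }k.
\]
Let $q'$ be as in \eqref{eq:format}. All existential restrictions listed in \eqref{eq:format} subsume $K_q$ w.r.t.\ $\Ont$. Hence $q'$ is a top-level atom of $C'$ and is not a conjunct of $K_q$. This means that $C'\sub q'$ and $q\to q'$.

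Now fix $k$, and let $d:=\delta_k(q')$. By (O3) and (O7), all atoms in \eqref{eq:format} subsume $H_k$, except possibly the restrictions on the role $h_{k,d}$. Hence $C'$ has a top-level atom $\exists h_{k,d}.D$ that does not subsume $\Val_k(x_k)$. By \eqref{eq:jump}, we have $\Tail_k(x_k+d+1)\nsub_\Ont D$. Lemma~\ref{lem:tail} gives a natural number $j\le x_k+d$ with $D\sub_\Ont\exists r_k^{j+3}.U$. By (O6) and (O7), it follows that $C'\sub_\Ont\exists s.\Val_k(j)$. If $k\notin\zeta(q')$, we put $x'_k:=j$. Otherwise we put $x'_k:=0$, and note that $C'\sub_\Ont\exists s.\Val_k(0)$ by (O5). In both cases $x'_k\le x_k+d$.

Altogether we have $C'\sub_\Ont\Conf(q',x')$, so $(q',x')$ is present.
\end{proof}

\subsection{Completeness}

\begin{lem}\label{lem:discomp}
If the counter system has a periodic exact run that starts in $q_0$, then $\Gamma$ has a solution w.r.t.\ $\Ont$.
\end{lem}
\begin{proof}
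Let $(q_i,x^i)_{i\ge0}$ be such a run, with period $m$. Define
\[
C_i:=q_i\sqcap\bigsqcap_k\exists h_{k,\delta_k(q_i)}.\exists r_k^{x^i_k}.A,\qquad C:=\bigsqcap_{0\le i<m}\exists s.C_i .
\]
We show that replacing $X$ by $C$ solves $\Gamma$. The first subsumption holds by (O1). The second holds because $C_0\sub_\Ont\Conf(q_0,(\omega,\omega,\omega,\omega))$ by (O6) and (O7).

For the dissubsumption, let $g_i$ be the element $g_{q_i,z}$ of $\J$ with $z_k=t_{k,x^i_k,0}$, and let $T:=\{g_0,\dots,g_{m-1}\}$. Each $g_i$ satisfies $C_i$, so $f_T$ satisfies $C$. The $s$-successors of $f_T$ are the $g_i$. It thus suffices to show that $g_i$ does not satisfy $\exists s.C_{i+1}$, which by periodicity is a conjunct of $C$.

Since $x^i_k=0$ for $k\in\zeta(q_i)$, the $s$-successors of $g_i$ are $\kappa_{q_i}$ and the four elements $t_{k,x^i_k,0}$. The element $\kappa_{q_i}$ does not belong to $q_{i+1}$. Now fix $k$, and let $n:=x^i_k$ and $d:=\delta_k(q_{i+1})$, so that $x^{i+1}_k=n+d$. The only $h_{k,d}$-successor of $t_{k,n,0}$ is $t_{k,n,2-d}$. The only $r_k$-path of length $n+d$ from there ends in $t_{k,n,n+2}$, which does not belong to $A$. Hence no $s$-successor of $g_i$ satisfies $C_{i+1}$.
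\end{proof}

The halting problem for two-counter machines started with zero counters is undecidable~\cite{Min67}. Lemmata~\ref{lem:mayr}, \ref{lem:dissound}, and~\ref{lem:discomp} therefore give the following result.

\begin{thm}\label{thm:dis}
Disunification in \EL{} w.r.t.\ a nominal-free \OWL{} ontology, given as part of the input, is undecidable. This holds even for problems of the form
\[
\{F\subq X,\ X\subq D,\ X\nsubq\exists s.X\}
\]
with ground $F$ and $D$, and for ontologies that consist of a fixed non-recursive set of role inclusions, a fixed set of range restrictions, and possibly cyclic concept inclusions whose left-hand sides are concept names.\qed
\end{thm}

\section{Dismatching with recursive role inclusions}\label{sec:dismatch}

Both sides of the dissubsumption in Theorem~\ref{thm:dis} contain a variable. If the regularity condition of \OWL{} is dropped, as in the logic of~\cite{BBL05}, then a much simpler reduction works with dissubsumptions that have a ground side.

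Let $G$ be a context-free grammar in Chomsky normal form with terminals $\Theta$, nonterminals $V$, and start symbol $S$. It is undecidable whether $L(S)=\Theta^+$~\cite{HU79}. We regard the symbols of $\Theta\cup V$ as role names. The ontology $\Ont_G$ contains $c\sub P$ for each rule $P\to c$, $Q\circ R\sub P$ for each rule $P\to QR$, and, for constants $U,N,B$, the concept inclusions
\[
U\sub B\sqcap N\sqcap\bigsqcap_{p\in\Theta\cup V}\exists p.U,\qquad
N\sub\bigsqcap_{c\in\Theta}\exists c.N\sqcap\bigsqcap_{P\in V}\exists P.U .
\]
Consider the dismatching problem
\[
\Gamma_0:=\{U\subq X,\ N\nsubq X,\ X\nsubq B,\ X\nsubq\exists S.B\}.
\]

\begin{lem}
$\Gamma_0$ has a solution w.r.t.\ $\Ont_G$ iff $L(S)\neq\Theta^+$.
\end{lem}
\begin{proof}
Let $\I$ have the domain $\{0,1\}$, with $N^\I=\{0,1\}$ and $U^\I=B^\I=\{1\}$. Terminals are interpreted by equality, nonterminals by $\le$, and all other concept and role names are empty. Then $\I$ is a model of $\Ont_G$.

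Let $C$ be the value of $X$ in a solution. Then $1\in C^\I$, so $C$ uses only symbols of $\Ont_G$. Every term $D$ over these symbols subsumes $U$. We claim that, for such terms, $N\nsub_{\Ont_G}D$ implies $D\sub_{\Ont_G}\exists w.B$ for some $w\in\Theta^*$. Indeed, a top-level atom of $D$ that does not subsume $N$ is $U$, $B$, or of the form $\exists c.D'$ with $c\in\Theta$ and $N\nsub_{\Ont_G}D'$. In the first two cases we take $w=\varepsilon$, and in the third we apply induction to $D'$. For $D=C$, the last two dissubsumptions of $\Gamma_0$ show that $w\neq\varepsilon$ and $w\notin L(S)$.

Conversely, let $w=c_1\cdots c_n\in\Theta^+\setminus L(S)$ and $C:=\exists w.B$. Then $U\sub_{\Ont_G}C$, and the element $0$ of $\I$ shows that $N\nsub_{\Ont_G}C$. Consider the interpretation on $\{0,\dots,n\}$ that has a $c_i$-edge from $i-1$ to $i$, and a $P$-edge from $i$ to $j>i$ whenever $P$ generates $c_{i+1}\cdots c_j$. Let $B$ hold only at $n$, and let $U$ and $N$ be empty. This is a model of $\Ont_G$ in which $0$ satisfies $C$, but neither $B$ nor $\exists S.B$.
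\end{proof}

\begin{thm}\label{thm:dismatch}
It is undecidable whether the fixed one-variable dismatching problem $\Gamma_0$ has a solution in \EL{} w.r.t.\ a given ontology of \EL{} concept inclusions and unrestricted role inclusions.\qed
\end{thm}

\section{Related work}\label{sec:related}

The closest earlier undecidability result is due to Wolter and Zakharyaschev~\cite{WZ08}. They showed that unification and admissibility are undecidable for Boolean modal and description logics with the universal modality or with nominals. Pawlowski~\cite{Paw26} has recently given an undecidability proof for unification in the basic modal logic \textsf{K}. These proofs use negation, both in the problems and in the unifiers, and do not apply to the \EL{} family. Our first reduction shares with~\cite{WZ08} the idea that a nominal gives access to information far from the root. To our knowledge, decidability of unification in \ELO{} and in \OWL{} had not been settled before.

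Language equations entered the subject with the work of Baader and Narendran~\cite{BN01} on the logic $\mathcal{FL}_0$, which Baader and Okhotin~\cite{BO12} extended to disunification. In those equations, concatenation is one-sided and has a constant factor, which is why tree automata can solve them. Lemma~\ref{lem:comp} shows that nominals remove both restrictions for inclusions that bound a language from above. That Theorem~\ref{thm:owl} can do with path lengths alone is owed to the theorem of Je\.z and Okhotin~\cite{JO10}.

Constraints of the form $X\subq\exists r.X$ are a known obstacle to locality, and they motivate the cycle restriction of~\cite{BBM12a}. Section~\ref{sec:owl} uses such a constraint as a test for non-emptiness, and Section~\ref{sec:dis} uses the negation of one. The ontology of Section~\ref{sec:dis} is not cycle-restricted and contains role chains, so it lies outside the classes treated in~\cite{BBM12a,BBM12b}. The budget argument in Lemma~\ref{lem:mayr} is Mayr's~\cite{May03}. The translation of grammar rules into role inclusions in Section~\ref{sec:dismatch} is familiar from the undecidability of conjunctive query entailment with unrestricted role inclusions~\cite{KRH07}.

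\section{Conclusions}\label{sec:concl}

Nominals do not affect the tractability of subsumption in \EL, but a single one takes unification from NP-complete to undecidable. Unification, and with it dismatching and disunification, is undecidable for the class expressions of \OWL{} even without an ontology. For disunification w.r.t.\ ontologies, removing nominals from \OWL{} does not restore decidability. A terminating tool for these languages must therefore be incomplete. It may, for instance, search a fixed finite set of substitutions, as local disunification~\cite{BBM16} does.

Some cases are not covered by our reductions. One is unification with only one nominal, either with only one role name or in the presence of the universal role. Another is dismatching w.r.t.\ nominal-free \OWL{} ontologies. Finally, the proof of Theorem~\ref{thm:dis} needs role chains to move different counters by different amounts. It thus says nothing about disunification in \EL{} w.r.t.\ concept inclusions alone, or about the ontology-free question posed in~\cite{BBM16}.

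\end{document}
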